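# Prices in Place of Collaborative Filtering: Learning Allocations with Random Tolls

Claude

*Autonomous unpublished manuscript*

## Abstract

A provider that repeatedly allocates $M$ capacity-limited items to $N$ users has $NM$ mean rewards to learn. The usual remedy is to assume a low-rank reward matrix and pool the users' feedback. We ask what can be achieved with no pooling, when users affect one another only through prices. We add a random toll to each user-item pair in combinatorial UCB, and halve the tolls whenever their revenue covers the cost of further exploration. For every reward matrix and every sequence of demands and capacities, this algorithm has regret
$$\widetilde O\Big(\sqrt{NM\big(T+\textstyle\sum_t\|P_t\|_F^2\big)}\Big)$$
against all sequences of fractional allocations $P_t$ simultaneously. With unit demands and supply comparable to demand, the regret per user is $\widetilde O(\sqrt{mT})$ for $m$ hidden types. It is $\widetilde O(T^{(R+\beta)/(R+2\beta)})$ for preferences of smoothness $\beta\le2$ in $R$ hidden item features. Both rates are minimax optimal up to logarithms, even for a provider that observes the item features, and the algorithm knows none of $m$, $R$ and $\beta$.

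## 1 Introduction

Erginbas, Phade and Ramchandran [1] model recommendation under capacity constraints as a combinatorial bandit. Their method gives separate jobs to two tools. Collaborative filtering estimates a rank-$R$ reward matrix, and prices turn the estimate into a feasible allocation. The resulting algorithm, LR-COMB, has regret $\widetilde O(\sqrt{NM(N+M)RT})$. Their baseline without collaborative filtering, CUCB, is slow because it explores every user-item pair.

Prices, however, also carry information between users. An item that some users have found to be good becomes expensive for the others. This suggests the question of this paper: *can prices do the work of collaborative filtering?* We want each user to estimate rewards from its own feedback alone, and we want the regret per user to depend at most logarithmically on the size of the market.

**Main challenges:** A user in a large market can try only a small fraction of the items, so it will rarely meet its partner in a given optimal allocation. It has to find a substitute, and the substitutes of different users must fit together under capacities that change in every round. The right number of items to try depends on how plentiful substitutes are. This is unknown, and for a single user, adapting to it is provably impossible [10, 11].

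**Random tolls:** We subtract an independent random toll from the optimistic index of each pair. A pair with a high toll is dropped quickly or never tried, so each user explores a short random list. We show that random linear tolls act on the market like a quadratic penalty on the allocation. As a result, the toll revenue reveals whether the lists are too short. High revenue pays for longer lists, and low revenue certifies that no well-spread allocation is much better than the current one.

**Our contributions:**

- We prove the bound in the abstract for a polynomial-time algorithm, with no assumption on the structure of the rewards (Theorem 1).
- We deduce regret bounds for hidden types and smooth preferences (Theorem 2), and for preferences with independent taste shocks, which pooling cannot predict (Theorem 3).
- We prove matching lower bounds for types and smooth preferences (Theorem 4). We also show that any policy that learns quickly can do so only if a well-spread, nearly optimal allocation exists (Theorem 5).

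**Related work:**

- **Bandits for allocation:** CUCB has regret $\widetilde O(\sqrt{NMKT})$ when at most $K$ pairs are allocated per round [3, 4]. Theorem 1 replaces $K$ by the squared norm of a fractional comparator, which can be smaller by a factor of $K$. For $N=M$ and unit demands, the bound of [4] and the feature-free bounds of [1, 2] are trivial until $T$ is of order $N$.
- **Pooled estimation:** Better scaling with market size is known with observed types or features [5], at rank one [6], and by matrix completion for exactly low-rank static markets [7]. Lu and Zhang [8] obtain the optimal rate for a known number of hidden user types, without capacities. All of these methods pool feedback under a specified model.
- **Many good arms:** For a single learner, smoothed benchmarks and random subsets of arms are studied in [9, 10]. Arm-dependent penalties on a UCB index appear in [12]. Our halving rule is modeled on reward doubling [13].
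- **Random costs and optimal transport:** Dyer, Frieze and McDiarmid [14] bound a random-cost linear program through the largest coordinates of a feasible point. We need a bound in terms of the squared norm, and prove it by cut sampling [15], which was applied to matchings in [16]. Our spread comparators use the quantization argument of Eckstein and Nutz [17], including their use of Minty's change of variables [18].

## 2 Problem setting

We follow the model of [1]. We write $e=(u,i)$ for a user-item pair, $\langle\cdot,\cdot\rangle$ for the entrywise inner product, and $D=NM$. The matrix of mean rewards is $\Theta^*=(\theta^*_{ui})$.

### 2.1 Optimal allocations

Round $t$ has nonnegative integer demands $d_t$ and capacities $c_t$. The fractional allocations form the polytope
$$\mathcal P_t=\{P\in[0,1]^{N\times M}: P\mathbf 1\le d_t,\ P^{\mathsf T}\mathbf 1\le c_t\}.$$
Its zero-one points $\mathcal X_t$ are the valid allocations. By total unimodularity, $\mathcal P_t$ is the convex hull of $\mathcal X_t$. Let $X_t^*\in\mathcal X_t$ maximize $\langle X,\Theta^*\rangle$.

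The quantity $\|P\|_F^2$ measures how specific an allocation is. A perfect matching of $N$ users has $\|P\|_F^2=N$. If the market is divided into $m$ balanced segments and matched uniformly at random within each, then $\|P\|_F^2=m$, whatever the sizes of the segments.

### 2.2 Problem formulation

In round $t$, the provider sees $(d_t,c_t)$, chooses $X_t\in\mathcal X_t$, and observes the reward of each allocated pair. Its regret is
$$\mathcal R(T)=\sum_{t=1}^T\langle X_t^*-X_t,\Theta^*\rangle .$$
For $\delta\in(0,1)$, set $L=\log(32NMT/\delta)$. The symbols $O$ and $\Omega$ hide absolute constants, and $\widetilde O$ also hides a fixed power of $L$.

## 3 Methodology

**Assumption 1.** The rewards are independent and 1-sub-Gaussian, with means in $[0,1]$.

**Assumption 2.** The sequence $(d_t,c_t)$ is arbitrary but fixed before the interaction.

The first is Assumption 1 of [1] after rescaling. By conditioning, the second covers any random sequence that is independent of the rewards and of the provider's randomness. We do not assume that $\Theta^*$ belongs to a structure set.

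Let $n_{t,e}$ be the number of times pair $e$ was allocated before round $t$, and let $\widehat\theta_{t,e}$ be its average reward. Its index is
$$U_{t,e}=\min\big\{1,\ \widehat\theta_{t,e}+\sqrt{2L/n_{t,e}}\big\},$$
with $U_{t,e}=1$ if $n_{t,e}=0$. The algorithm runs in epochs $k=0,1,\dots$, with toll level and exploration allowance
$$\tau_k=2^{-k}\sqrt{D/T},\qquad A_k=96L^2D/\tau_k .$$

> **Algorithm 1: TOLL-UCB**
>
> **Require:** horizon $T$ and confidence $\delta$.
>
> Draw $\zeta_e$ uniformly from $[0,1]$, independently for each pair $e$. Set $k=0$ and $\rho=0$.
>
> **For** $t=1,\dots,T$:
> 1. Play $X_t\in\arg\max_{X\in\mathcal X_t}\langle X,\ U_t-\tau_k\zeta\rangle$ and observe the rewards.
> 2. Add the toll revenue $\tau_k\langle X_t,\zeta\rangle$ to $\rho$.
> 3. If $\rho\ge4A_k$, increase $k$ by one and reset $\rho=0$.

**Remark 1.** The tolls are only bookkeeping, and nobody pays them. Step 1 is one minimum-cost flow computation. By duality, there are item prices $\lambda_{t,i}\ge0$ at which each user's bundle maximizes the sum of its own values $U_{t,ui}-\tau_k\zeta_{ui}-\lambda_{t,i}$, subject to its demand. No user's feedback enters another user's estimates.

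The analysis compares the tolled market with a quadratically penalized one. For a round $t$ and $\tau,\sigma>0$, define
$$V_t(\tau)=\max_{P\in\mathcal P_t}\langle P,\Theta^*-\tau\zeta\rangle,\qquad S_t=\arg\max_{P\in\mathcal P_t}\Big\{\langle P,\Theta^*\rangle-\frac\sigma2\|P\|_F^2\Big\}.$$
Put $s_t=\|S_t\|_F^2$ and $W_t=\langle S_t,\Theta^*\rangle-\sigma s_t$. First-order optimality says that $S_t$ maximizes the linear function $\langle\cdot,\Theta^*-\sigma S_t\rangle$ on $\mathcal P_t$. Hence
$$\langle P,\Theta^*\rangle\le W_t+\sigma\langle P,S_t\rangle\quad\text{for all }P\in\mathcal P_t, \tag{1}$$
with equality on the smallest face of $\mathcal P_t$ that contains $S_t$.

**Lemma 1.** *Fix $t$ and $\tau$. Let $\Lambda_0=2000L$ and $\sigma=48\Lambda_0\tau$. With probability at least $1-4e^{-L}$,*
$$V_t(\tau)\ge W_t+\frac{\sigma s_t}{8}-\sigma\qquad\text{and}\qquad V_t(16\sigma)\le W_t+\frac{\sigma s_t}{16}+\sigma L .$$

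Thus a large $s_t$ makes the value of the market sensitive to the toll level, which forces a large revenue. A small $s_t$ makes (1) a strong bound on every comparator of small norm. Combining the two cases gives the main result.

**Theorem 1.** *Under Assumptions 1 and 2, with probability at least $1-\delta$, TOLL-UCB satisfies*
$$\sum_{t=1}^T\langle P_t-X_t,\Theta^*\rangle\le O\Bigg(L^{5/2}\sqrt{NM\Big(T+\sum_{t=1}^T\|P_t\|_F^2\Big)}\Bigg)$$
*simultaneously for all sequences $P_t\in\mathcal P_t$.*

Taking $P_t=X_t^*$ recovers the CUCB bound up to logarithms.

### 3.1 Structured preferences

We now take demands in $\{0,1\}$, as in the experiments of [1], and capacities at most $\bar c$. Let
$$\kappa=\bar cM/N$$
be the ratio of the largest possible supply to the number of users.

**Definition 1.** Let $R$ be a positive integer, $\beta\in(0,2]$ and $H\ge1$. A matrix $\Theta$ is *$(R,\beta,H)$-regular* if there are vectors $q_i,g_{ui}\in\mathbb R^R$, with $\|q_i\|\le1$ and $\|g_{ui}\|\le H$, such that
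$$\theta_{uj}\ge\theta_{ui}+\langle g_{ui},q_j-q_i\rangle-H\|q_j-q_i\|^\beta\quad\text{for all }u,i,j.$$

This holds when $\theta_{ui}=f_u(q_i)$ for functions $f_u$ of bounded $\beta$-Hölder norm, which may be unrelated across users. It also holds for maxima of such functions. A rank-$R$ matrix with entries in $[0,1]$ is $(R,2,\sqrt R)$-regular. Indeed, John's theorem, applied to the symmetric convex hull of the item vectors, gives a factorization $\theta_{ui}=\langle p_u,q_i\rangle$ with $\|q_i\|\le1$ and $\|p_u\|\le\sqrt R$.

Define
$$\Phi=\min\Big\{NT,\ \ NT(\kappa/T)^{\beta/(R+2\beta)},\ \ N\sqrt{MT}\Big\}.$$

**Theorem 2.** *With probability at least $1-\delta$, TOLL-UCB satisfies both of the following.*

1. *If $\Theta^*$ has at most $m$ distinct rows, or at most $m$ distinct columns, then $\mathcal R(T)=\widetilde O(N\sqrt{m\kappa T})$.*
2. *If $\Theta^*$ is $(R,\beta,H)$-regular, then $\mathcal R(T)=\widetilde O(H\Phi)$.*

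For comparison, take $N=M$, bounded capacities and fixed rank $R$. The regret is then
$$\widetilde O\big(\min\{NT^{(R+2)/(R+4)},\ N^{3/2}\sqrt T\}\big).$$
Up to logarithms, this is never worse than the LR-COMB guarantee $\widetilde O(N^{3/2}\sqrt T)$, and it is better for all $T\ll N^{1+4/R}$.

Theorem 1 also covers rewards that no low-dimensional model describes.

**Theorem 3.** *Let $\Theta^*=\overline\Theta-\gamma\zeta'$, where $\gamma\in(0,1]$ and $\overline\Theta$ is $(R,\beta,H)$-regular with entries in $[\gamma,1]$. The shocks $\zeta'_e$ are drawn once, uniformly from $[0,1]$, independently of one another and of everything else. With probability at least $1-2\delta$, TOLL-UCB satisfies*
$$\mathcal R(T)=\widetilde O\big(HNT(\kappa/T)^{\beta/(R+3\beta)}\big).$$

Here the benchmark knows all $NM$ shocks.

### 3.2 Lower bounds

**Theorem 4.** *Consider a static market with $\min\{N,M\}\ge32$, all demands 1, all capacities $\bar c$, and standard Gaussian noise. Suppose that either (a) $\bar c=1$ and $N\le M$, or (b) $N=\bar cM$. For every policy:*

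1. *For each $33\le m\le\min\{N,M\}$, some matrix with at most $m$ distinct rows and at most $m$ distinct columns gives $\mathbb E\mathcal R(T)=\Omega(\min\{NT,N\sqrt{m\kappa T}\})$.*
2. *For each $R$ and $\beta$, some $(R,\beta,1)$-regular matrix gives $\mathbb E\mathcal R(T)=\Omega(\Phi)$.*

*In case (b), this holds even if the policy is told the types or features of the items.*

Case (a) shows that the dependence on $\|P_t\|_F$ in Theorem 1 is optimal. Case (b) shows that, when supply equals demand, pooling feedback and knowing the item features, $R$ and $\beta$ improve the worst-case regret by at most logarithmic factors.

Our last result concerns an arbitrary fixed matrix.

**Theorem 5.** *Consider a static market with $N=M$, unit demands and capacities, and standard Gaussian noise. Fix $\Theta\in[0,1]^{N\times N}$ and $\epsilon>0$. Suppose that some policy, which may depend on $\Theta$, has expected regret at most $\epsilon NT_0$ over $T_0$ rounds when the rows of $\Theta$ are permuted uniformly at random. Then some fractional allocation $P$ is within $2\epsilon N$ of optimal for $\Theta$ and has*
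$$\|P\|_F^2\le m:=e^{(T_0+2)/\epsilon}.$$

By Theorem 1, TOLL-UCB then has regret $2\epsilon NT+\widetilde O(N\sqrt{mT})$ on $\Theta$. So if any policy reaches a fixed accuracy in a bounded number of rounds, TOLL-UCB reaches comparable accuracy in $\mathrm{polylog}(N)$ rounds.

## 4 Conclusion and future directions

When supply is comparable to demand, random tolls and market prices attain the minimax regret for hidden types and for smoothness up to two, with no pooled estimate. Collaborative filtering still helps under exact low rank. In a static square market, exploring and then committing to a matrix completion estimate gives exponent $2/3$ in $T$, which is smaller than ours for $R\ge3$.

Our constants are large, and we make no empirical claims. Two questions remain: the optimal dependence on $\kappa$ when large capacities are mostly unused, and the effect of capacities that react to past allocations.

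## Appendix A: Preliminaries

We use Bernstein's inequality and three other standard facts.

**Chernoff bounds.** If $Z$ is a sum of independent $[0,1]$-valued variables, then $\mathbb Ee^{Z}\le e^{2\mathbb EZ}$ and $\mathbb Ee^{-Z}\le e^{-\mathbb EZ/2}$. Hence each of
$$Z\le2\,\mathbb EZ+L,\qquad Z\ge\tfrac12\mathbb EZ-L \tag{2}$$
fails with probability at most $e^{-L}$.

**Cut counting [19].** Let a graph with nonnegative edge weights have $\nu$ vertices and minimum cut $\lambda>0$. For each integer $j\ge1$, at most $\nu^{2j}$ cuts have weight at most $j\lambda$.

**Hoffman's theorem [20].** Consider a directed graph with edge bounds $\underline y\le\overline y$ and vertex supplies $b$ that sum to zero. A flow within these bounds with net outflows $b$ exists if and only if every vertex set $Q$ satisfies
$$b(Q)\le\overline y(\text{edges leaving }Q)-\underline y(\text{edges entering }Q).$$

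## Appendix B: Proofs for Random Tolls

The main step moves a fractional allocation onto cheap pairs while keeping every tight constraint tight.

**Lemma 2.** *Fix $S\in\mathcal P_t$ and $\Lambda\ge\Lambda_0$, and let $s=\|S\|_F^2$. With probability at least $1-3e^{-L}$, the smallest face of $\mathcal P_t$ containing $S$ has a point $Y$ with*
$$\langle Y,S\rangle\ge\frac s4-\frac12,\qquad\langle Y,\zeta\rangle\le6\Lambda(s+1),\qquad Y_e\le\max\{S_e,2/\Lambda\}\ \text{ for all }e.$$

*Proof.* Delete the users with zero demand and the items with zero capacity. View the positive entries of $S$ as edge weights of a bipartite graph. Call an edge *heavy* if $S_e\ge1/\Lambda$ and *light* otherwise.

Add one dummy user and one dummy item. Join each real vertex of weighted degree $x<1$ to the dummy on the other side by a *slack* edge of weight $S_e=1-x$. Every real vertex now has degree at least 1. The number of vertices $\nu\le N+M+2$ satisfies $8\nu\le e^L$.

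*Step 1: decomposition.* Begin with all vertices in one part. Whenever a part can be split into two nonempty sets joined by light and slack edges of total weight below $1/8$, split it. Suppose this ends with $r$ parts.

Call an edge *frozen* if it is heavy or joins different parts, and *free* otherwise. Every cut inside a part has free weight at least $1/8$. The heavy edges weigh at most $\Lambda s$ in total, so the frozen weight $F$ satisfies
$$F\le\Lambda s+(r-1)/8. \tag{3}$$

We now bound $r$. At most two parts contain a dummy. In at most $4F$ parts, the frozen degrees of the vertices sum to more than $1/2$. Consider any other part, with $a$ users and $b$ items. Its free edges are real, there are at most $ab$ of them, and their total weight is at least
$$\max\{a,b\}-\tfrac12\ge\tfrac12\max\{a,b\}.$$
By Cauchy–Schwarz, they contribute at least $1/4$ to $s$. Therefore $r\le2+4F+4s$. Substituting into (3) gives
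$$F\le(2\Lambda+1)s+\tfrac14\le3\Lambda s+1. \tag{4}$$

*Step 2: sampling.* The decomposition does not depend on $\zeta$. For free light edges, put
$$\widehat S_e=\Lambda^{-1}\mathbf 1\{\zeta_e\le\Lambda S_e\}.$$
For free slack edges, put $\widehat S_e=S_e$. In both cases $\mathbb E\widehat S_e=S_e$.

Direct all free edges from users to items. For a nonempty proper subset $Q$ of a part, let $S^+$ and $S^-$ be the free weight leaving and entering $Q$. Define $\widehat S^\pm$ in the same way, and let $w=S^++S^-$. Each of $\widehat S^\pm$ has variance at most $w/\Lambda$, and its random summands are independent and lie in $[0,1/\Lambda]$. By Bernstein's inequality, the two bounds
$$|\widehat S^\pm-S^\pm|\le w/4 \tag{5}$$
hold except with probability $4e^{-\Lambda w/35}$.

For an integer $j\ge1$, each part has at most $\nu^{2(j+1)}\le e^{4Lj}$ cuts with $w\in[j/8,(j+1)/8)$. So (5) holds for every cut of every part, except with probability
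$$\nu\sum_{j\ge1}4e^{4Lj}e^{-7Lj}\le8\nu e^{-3L}\le e^{-L}.$$

Let $G=\sum\widehat S_eS_e$ and $s'=\sum S_e^2$, where both sums are over free light edges. Applying (2) to $\Lambda^2G$ gives, except with probability $2e^{-L}$,
$$s'/2-1\le G\le2s'+1. \tag{6}$$

*Step 3: restoring the degrees.* By (5),
$$\tfrac32\widehat S^+-\tfrac12\widehat S^-\ge\tfrac32S^+-\tfrac12S^--\tfrac w2=S^+-S^-.$$
Hoffman's theorem, applied in each part, gives weights $Y_e\in[\frac12\widehat S_e,\frac32\widehat S_e]$ on the free edges that have the same free degree as $S$ at every vertex. Put $Y_e=S_e$ on frozen edges and $Y_e=0$ outside the support of $S$. Then discard the slack edges.

A real vertex with no slack edge keeps its degree. A real vertex with a slack edge ends with degree at most 1, and its constraint was not tight at $S$. Entries of $S$ equal to 0 or 1 are unchanged, and changed entries lie in $[0,3/(2\Lambda)]$. So $Y$ is feasible, lies in the required face, and satisfies the entrywise bound.

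By (6),
$$\langle Y,S\rangle\ge(s-s')+G/2\ge s/4-1/2.$$
A free light edge with $Y_e>0$ has $\zeta_e\le\Lambda S_e$. Hence (4) and (6) give
$$\langle Y,\zeta\rangle\le F+\tfrac32\Lambda G\le6\Lambda(s+1).\qquad\blacksquare$$

**Proof of Lemma 1.** Apply Lemma 2 to $S_t$ with $\Lambda=\Lambda_0$. The resulting $Y$ satisfies (1) with equality, so
$$V_t(\tau)\ge W_t+\sigma\langle Y,S_t\rangle-\tau\langle Y,\zeta\rangle\ge W_t+\sigma\Big(\frac{s_t}4-\frac12\Big)-\frac\sigma8(s_t+1).$$
This implies the first inequality. For the second, (1) gives
$$V_t(16\sigma)\le W_t+\sigma\sum_e(S_{t,e}-16\zeta_e)_+ .$$
The summands are independent, lie in $[0,1]$, and have means $S_{t,e}^2/32$. By (2), their sum is at most $s_t/16+L$ except with probability $e^{-L}$. ∎

## Appendix C: Proofs for the Regret Bound

The revenue in epoch $k$ is at most $\tau_kDT$. So the epoch can be completed only if $\tau_k^2T\ge1$, that is, $4^k\le D$. There are therefore at most $\log_4D+2\le\min\{L,2D\}$ possible epochs.

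We work on the intersection of three events.

- **(E1)** $|\widehat\theta_{t,e}-\theta^*_e|\le\sqrt{2L/n_{t,e}}$ whenever $n_{t,e}\ge1$. By sub-Gaussian concentration and a union bound over pairs and counts, this fails with probability at most $2DTe^{-L}$.
- **(E2)** $\sum_e(1+D\zeta_e)^{-1}\le3L$. The sum has mean $\log(1+D)\le L$, so by (2) this fails with probability at most $e^{-L}$.
- **(E3)** Lemma 1 holds for every round and every possible level $\tau_k$. By Assumption 2, this fails with probability at most $8DTe^{-L}$.

The total failure probability is at most $11DTe^{-L}\le\delta$.

Let epoch $k$ consist of the rounds $I_k$. Let $\rho_k$ be its total revenue, and let $J_k=\sum_{t\in I_k}\langle X_t,\Theta^*\rangle$ be its total mean reward.

**Lemma 3.** *Every epoch satisfies $\rho_k\le5A_k$ and*
$$J_k\ge\sum_{t\in I_k}V_t(\tau_k)+\frac{\rho_k}2-A_k-\frac{\tau_k|I_k|}2 .$$

*Proof.* Write $\tau=\tau_k$. Removing a pair preserves feasibility, so every allocated pair has $\tau\zeta_e\le U_{t,e}\le1$. By (E2) and $\tau\le D$, at most $3L(1+D/\tau)\le A_k$ pairs have $\tau\zeta_e\le1$. One round therefore yields revenue at most $A_k$, and the stopping rule gives $\rho_k\le5A_k$.

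By (E1), $0\le U_{t,e}-\theta^*_e\le4\sqrt{L/(n_{t,e}+1)}$. If pair $e$ is allocated $j_e$ times in the epoch, these errors sum to at most
$$8\sqrt{Lj_e}\le\frac\tau2\Big(\zeta_e+\frac1D\Big)j_e+\frac{32L}{\tau(\zeta_e+1/D)}.$$
Summing over $e$, and using (E2) and $\sum_ej_e\le D|I_k|$, gives
$$\sum_{t\in I_k}\langle X_t,U_t-\Theta^*\rangle\le\frac{\rho_k}2+\frac{\tau|I_k|}2+A_k .$$
Since $U_t\ge\Theta^*$, the choice of $X_t$ also gives
$$\sum_{t\in I_k}\langle X_t,U_t\rangle\ge\sum_{t\in I_k}V_t(\tau)+\rho_k.$$
Subtracting proves the claim. ∎

**Proof of Theorem 1.** Fix an epoch $k$. For $t\in I_k$, define $S_t,s_t,W_t$ using $\sigma_k=48\Lambda_0\tau_k$. By the definition of $V_t$,
$$J_k\le\sum_{t\in I_k}\big(V_t(16\sigma_k)+16\sigma_k\langle X_t,\zeta\rangle\big)=\sum_{t\in I_k}V_t(16\sigma_k)+768\Lambda_0\rho_k .$$
Compare this with Lemma 3 and apply both inequalities of Lemma 1. The terms $W_t$ cancel, leaving
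$$\frac{\sigma_k}{16}\sum_{t\in I_k}s_t\le768\Lambda_0\rho_k+A_k+2L\sigma_kT .$$
We have $\rho_k\le5A_k$, $\sigma_kA_k=O(L^3D)$ and $\sigma_k^2T=O(L^2D)$. Multiplying by $\sigma_k$ therefore gives
$$\sigma_k^2\sum_{t\in I_k}s_t=O(L^4D). \tag{7}$$

Now let $P_t\in\mathcal P_t$ be arbitrary. Use (1), Lemma 3, and the bound $V_t(\tau_k)\ge W_t-\sigma_k$ from Lemma 1:
$$\sum_{t\in I_k}\langle P_t-X_t,\Theta^*\rangle\le\sigma_k\sum_{t\in I_k}\langle P_t,S_t\rangle+2\sigma_k|I_k|+\Big(A_k-\frac{\rho_k}2\Big).$$
We sum each of the three terms over epochs.

By Cauchy–Schwarz and (7), the first term is $O\big(L^2\sqrt{D\sum_{t\in I_k}\|P_t\|_F^2}\big)$. There are at most $L$ epochs, so these terms total $O\big(L^{5/2}\sqrt{D\sum_t\|P_t\|_F^2}\big)$.

The second terms total at most $2\sigma_0T=O(L\sqrt{DT})$.

For the third, let $k'$ be the last epoch. Every earlier epoch has $\rho_k\ge4A_k$, and $A_k=2^kA_0$. So these terms total at most
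$$A_{k'}-\sum_{k<k'}A_k=A_0=96L^2\sqrt{DT}.\qquad\blacksquare$$

## Appendix D: Proofs for Structured Preferences

**Lemma 4.** *Fix a round with demands in $\{0,1\}$ and capacities at most $\bar c$. Let $X^*\in\mathcal X_t$ be optimal for a matrix $\Theta$.*

1. *If $\Theta$ has at most $m$ distinct rows, or at most $m$ distinct columns, then some optimal $P\in\mathcal P_t$ has $\|P\|_F^2\le\bar cm$.*
2. *If $\Theta$ is $(R,\beta,H)$-regular and $h\in(0,1]$, then some $P\in\mathcal P_t$ has $\|P\|_F^2\le\bar c(11/h)^R$ and $\langle X^*-P,\Theta\rangle\le4HNh^\beta$.*

*Proof.* For two pairs $e=(u,i)$ and $e'=(v,j)$ of $X^*$, let
$$\Delta(e,e')=\theta_{ui}+\theta_{vj}-\theta_{uj}-\theta_{vi}.$$
With unit demands, exchanging the two items is feasible, so $\Delta(e,e')\ge0$.

Partition the pairs of $X^*$ into cells. Within each cell, permute the items uniformly at random among the users, and let $P\in\mathcal P_t$ be the expected allocation. The rows of a cell $C$ have total mass $|C|$ and entries at most $\bar c/|C|$. So each cell contributes at most $\bar c$ to $\|P\|_F^2$. Also,
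$$\langle X^*-P,\Theta\rangle=\sum_C\frac1{2|C|}\sum_{e,e'\in C}\Delta(e,e'). \tag{8}$$

For part 1, group the pairs by row type or by column type. Then $\Delta=0$ within each cell.

For part 2, assign to the pair $(u,i)$ the point
$$w_{ui}=q_i+\frac{h^{2-\beta}}{4H}\,g_{ui}.$$
These points lie in a ball of radius $5/4$, so they can be divided into at most $(11/h)^R$ cells of diameter at most $h/2$. For two pairs in one cell, write $q=q_i-q_j$, $g=g_{ui}-g_{vj}$ and $w=w_{ui}-w_{vj}$. Regularity gives
$$0\le\Delta\le\langle g,q\rangle+2H\|q\|^\beta .$$
It follows that $\langle w,q\rangle\ge\|q\|^2-\frac12h^{2-\beta}\|q\|^\beta$. If $\|q\|>h$, the right side is at least $\|q\|^2/2$, which forces $\|q\|\le2\|w\|\le h$, a contradiction. Hence $\|q\|\le h$, and
$$\|g\|=4Hh^{\beta-2}\|w-q\|\le6Hh^{\beta-1}.$$
So $\Delta\le8Hh^\beta$ within each cell, and (8) completes the proof. ∎

**Proof of Theorem 2.** Part 1 follows from Theorem 1 and Lemma 4, since $NM\bar c=N^2\kappa$.

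For part 2, the bound $NT$ is trivial, and $P_t=X_t^*$ gives $\widetilde O(N\sqrt{MT})$. Let $x=(\kappa/T)^{1/(R+2\beta)}$. If $11x>1$, then $NT\le121NTx^\beta$. Otherwise, Lemma 4 with $h=11x$ gives
$$\mathcal R(T)\le484HNTx^\beta+\widetilde O\big(N\sqrt{\kappa Tx^{-R}}\big)=\widetilde O(HNTx^\beta).\qquad\blacksquare$$

**Proof of Theorem 3.** Let $x=(\kappa/T)^{1/(R+3\beta)}$. As above, we may assume that $h=11x\le1$. Put
$$\epsilon=h^\beta,\qquad\mu=\bar cx^{-R},\qquad\Lambda=N\epsilon/\mu.$$
We find, for each round, a comparator within $76HN\epsilon$ of optimal for $\Theta^*$ whose squared norm is $\widetilde O(H\mu/\epsilon)$.

If $\Lambda<\Lambda_0$, then $X_t^*$ suffices, because $N<\Lambda_0\mu/\epsilon$.

Otherwise, let $v$ be the optimal value of the round for $\overline\Theta$. It is at least the optimal value for $\Theta^*$. Let $S$ maximize $\langle P,\overline\Theta\rangle-\frac\Lambda2\|P\|_F^2$ over $\mathcal P_t$, and let $s=\|S\|_F^2$. Comparing $S$ with the allocation from Lemma 4 gives
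$$v-\langle S,\overline\Theta\rangle+\Lambda s/2\le5HN\epsilon .$$
In particular, $s\le10H\mu$. Apply Lemma 2 to $S$ with $\zeta'$ in place of $\zeta$. This succeeds in all rounds except with probability $3Te^{-L}\le\delta$. The equality case of (1), for $\overline\Theta$ and $\sigma=\Lambda$, gives $\langle Y,\overline\Theta\rangle\ge\langle S,\overline\Theta\rangle-\Lambda s$. Therefore
$$\langle Y,\Theta^*\rangle\ge\langle S,\overline\Theta\rangle-7\Lambda s-6\Lambda\ge v-76HN\epsilon,$$
and the entrywise bound in Lemma 2 gives $\|Y\|_F^2\le s+2N/\Lambda\le12H\mu/\epsilon$.

Theorem 1, applied conditionally on $\zeta'$, now yields
$$\mathcal R(T)\le76HNT\epsilon+\widetilde O\big(\sqrt{HNMT\mu/\epsilon}\big)=\widetilde O(HNTx^\beta).\qquad\blacksquare$$

## Appendix E: Proofs for the Lower Bounds

### E.1 Proof of Theorem 4

Fix an integer $32\le m\le\min\{N,M\}$ and $\epsilon\in(0,1]$ with $T\epsilon^2\le\kappa m/16$. We construct a random instance on which every policy has
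$$\mathbb E\mathcal R(T)\ge\epsilon NT/16. \tag{9}$$

Call the items *hidden* in case (a), and the users hidden in case (b). There are $n=\kappa N$ hidden agents, and each is matched at most once per round. On the other side, fix $m$ groups with labels $1,\dots,m$, each of total demand or capacity $k$. We take $k=\lfloor N/m\rfloor$ in case (a) and $k=\bar c\lfloor M/m\rfloor$ in case (b). Leftover agents get label 0. Then $N/2\le mk\le N$ and $n/k\ge\kappa m\ge32$.

Each hidden agent $a$ independently receives a label $\ell_a$. Every nonzero label has probability $k/(2n)$, so label 0 has probability at least $1/2$. A pair has mean reward $\epsilon$ if its two labels are equal and nonzero, and mean reward 0 otherwise.

The number $B$ of hidden agents with a given nonzero label is binomial with mean $k/2$. Hence
$$\mathbb E\min\{B,k\}\ge\mathbb E\big[B-B^2/(4k)\big]\ge k/4 .$$
The optimal total reward therefore has expectation at least $\epsilon mkT/4$.

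Let $T_{aj}$ count the rounds in which $a$ is matched to group $j$. Fix the other labels, and let $\mathbb P_j$ be the law of the interaction when $\ell_a=j$. Then $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)=\epsilon^2\,\mathbb E_0T_{aj}/2$. For any $[0,1]$-valued $f$,
$$\mathbb E_jf\le2\,\mathbb E_0f+2\int\big(\sqrt{d\mathbb P_j}-\sqrt{d\mathbb P_0}\big)^2\le2\,\mathbb E_0f+2\,\mathrm{KL}(\mathbb P_0\|\mathbb P_j).$$
Take $f=T_{aj}/T$ and average over the other labels. This gives
$$\mathbb E[T_{aj}\mid\ell_a=j]\le(2+T\epsilon^2)\,\mathbb E[T_{aj}\mid\ell_a=0]\le2(2+T\epsilon^2)\,\mathbb ET_{aj}.$$
Since $\sum_{a,j}T_{aj}\le mkT$, the policy's expected reward is at most
$$\epsilon\,\frac kn\,(2+T\epsilon^2)\,mkT\le\epsilon mkT/8 .$$
This proves (9).

*Part 1.* The instance has at most $m+1$ distinct rows and at most $m+1$ distinct columns. Take $\epsilon=\min\{1,\frac14\sqrt{\kappa m/T}\}$ and rename $m+1$ as $m$.

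*Part 2.* By comparing volumes, the unit ball of $\mathbb R^R$ contains points $z_0,\dots,z_m$ at pairwise distances at least $(m+1)^{-1/R}$. Set $q_i=z_{\ell_i}$, $g_{ui}=0$ and
$$\epsilon=\tfrac14\min\big\{m^{-\beta/R},\sqrt{\kappa m/T}\big\}\le(m+1)^{-\beta/R}.$$
The instance is then $(R,\beta,1)$-regular. The two terms in the minimum agree at $m^*=(T/\kappa)^{R/(R+2\beta)}$.

- If $m^*<32$, take $m=32$. Then $\epsilon\ge2^{-12}$.
- If $32\le m^*\le\min\{N,M\}$, take $m=\lfloor m^*\rfloor$. Then $\epsilon\ge\frac18(\kappa/T)^{\beta/(R+2\beta)}$.
- If $m^*>\min\{N,M\}$, take $m=\min\{N,M\}$. Then $\kappa m=M$ and $\epsilon=\frac14\sqrt{M/T}$.

In each case, (9) is $\Omega(\Phi)$. In case (b), the item labels are deterministic, so revealing them does not affect the argument. ∎

### E.2 Proof of Theorem 5

Let user $u$ have row $\pi(u)$ of $\Theta$. Choose a round $t\le T_0$ whose expected regret is at most $\epsilon N$. Let $\mathcal H_t$ be the history before that round, together with the policy's internal randomness, and put $p_{uv}=\mathbb P(\pi(u)=v\mid\mathcal H_t)$.

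The history contains at most $NT_0$ rewards, and each has conditional divergence at most $1/2$ from a standard Gaussian. So the mutual information between $\pi$ and $\mathcal H_t$ is at most $NT_0/2$. Subadditivity of entropy and $\log N!\ge N\log N-N$ give
$$\mathbb E\sum_{u,v}p_{uv}\log(Np_{uv})\le N(1+T_0/2).$$
Each of the $N^2$ summands is at least $-1/(eN)$. Therefore
$$\mathbb E\sum_{u,v}p_{uv}\mathbf 1\{p_{uv}>m/N\}\le\frac{N(2+T_0/2)}{\log m}\le\epsilon N. \tag{10}$$

Define
$$P_{vi}=\mathbb E\sum_uX_{t,ui}\,p_{uv}\,\mathbf 1\{p_{uv}\le m/N\}.$$
Without the indicator, this is the policy's expected allocation in round $t$, written in the original row order. That allocation is feasible and within $\epsilon N$ of optimal. Inserting the indicator preserves feasibility and, by (10), removes total mass at most $\epsilon N$. So $P$ is within $2\epsilon N$ of optimal. Its entries are at most $m/N$ and sum to at most $N$, so $\|P\|_F^2\le m$. ∎
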